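\documentclass{siamltex1213}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ord}{\mathrm{ord}\,}

\title{Necessary and sufficient conditions for the compact two--level representation of all Krylov subspaces of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The two--level orthogonal Arnoldi (TOAR) and compact rational Krylov (CORK) methods store a $k$--dimensional Krylov subspace of a $dn\times dn$ companion--like matrix in about $k$ vectors of length $n$, instead of $dk$.
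We determine which matrices allow a saving of this kind for all starting vectors.
They are those for which the block rows of the first few powers satisfy linear relations with scalar coefficients, modulo a fixed subspace of small dimension.
For a nonderogatory matrix, or on a cyclic subspace of any matrix, we prove a min--max formula for the worst--case number of stored vectors.
The formula is exact for all but at most $d-2$ values of $k$, hence for every $k$ when $d=2$, and its error never exceeds $d^2/8$.
For arbitrary matrices, we show that the characterization is stable uniformly in $n$: if $k$ steps can be compressed for every starting vector with relative forward and backward errors $\delta$, then a single perturbation of relative size $O(\delta^\beta)$ produces exact relations.
The constant and the exponent $\beta>0$ depend only on $d$ and $k$, and $\beta=1$ for $k=2$.
Finally, for $n\geq 3d+1$, a regular pencil whose eigenvalues have geometric multiplicities below $n-1$ attains the storage bound of the CORK method for all starting vectors if and only if it is left equivalent to a CORK pencil.
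\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}\label{sec:intro}

Let $d\geq 2$, let $L\in\CC^{dn\times dn}$, and split each vector $\bv\in\CC^{dn}$ into $d$ blocks $v^{[1]},\hdots,v^{[d]}\in\CC^n$.
With the Krylov subspace $\cK_k(L;\bv):=\mathrm{span}\{\bv,L\bv,\hdots,L^{k-1}\bv\}$ we associate its \emph{block span}
\[
\cG_k(L;\bv):=\mathrm{span}\left\{w^{[j]}\;:\;\bw\in\cK_k(L;\bv),\ j=1,\hdots,d\right\}\subseteq\CC^n.
\]
A basis $\mathbf{V}_k$ of $\cK_k(L;\bv)$ has a \emph{compact representation}
\begin{equation}\label{eq:compact}
\mathbf{V}_k=(I_d\otimes Q)\mathbf{U}
\end{equation}
if and only if the column space of $Q$ contains $\cG_k(L;\bv)$.
Thus, $\dim\cG_k(L;\bv)$ is the number of vectors of length $n$ that a two--level method has to keep.
It can be as large as $dk$.
For the companion matrix of a quadratic problem, however, $\cG_k(L;\bv)$ is the second--order Krylov subspace of Bai and Su \cite{SOAR}, whose dimension is at most $k+1$.

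This redundancy is exploited by the Q--Arnoldi method \cite{QArnoldi} and by the \emph{two--level orthogonal Arnoldi (TOAR)} method \cite{TOAR,TOARorigin}, whose stability has been analyzed by Lu, Su and Bai \cite{TOAR} and by Meerbergen and P\'erez \cite{MP}.
The idea has been carried over to the Chebyshev basis \cite{KR}, to the \emph{compact rational Krylov (CORK)} framework \cite{CORK}, and to rational eigenvalue problems \cite{RCORK}.
Each of these works exhibits a structure that is sufficient for $\dim\cG_k(L;\bv)$ to grow by one at each step.
We are not aware of any result on what is necessary.
One would like to know whether essentially different matrices admit a compact method, and whether the class becomes larger when the Krylov subspace is only required up to small forward and backward errors, as in \cite{MP}.
For short recurrences, the other classical way of saving memory, the first question is answered by the Faber--Manteuffel theorem \cite{FM}.

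In this work we answer both questions for compact representations.
As in \cite{FM}, the saving is required for all starting vectors, in the whole space or in a cyclic subspace.
Our main results are Theorems \ref{thm:minmax} and \ref{thm:stable}.
The first one expresses the worst--case storage on a cyclic subspace as a minimum over certain relations satisfied by $L$, with equality for all but at most $d-2$ values of $k$.
The second one holds for every matrix, and shows that approximate compactness, with errors that may change with the starting vector, forces $L$ to be close to one matrix with exact relations.
Its bounds do not depend on $n$.
In Section \ref{sec:cork} we deduce that, for $n\geq 3d+1$ and in the absence of eigenvalues of geometric multiplicity $n-1$ or more, the CORK pencils are, up to left equivalence, the only ones that always need at most $d+k-1$ vectors.

In algebraic terms, the worst--case storage is the largest rank in a linear space of matrices, and our minimum is the noncommutative rank of that space \cite{FR}.
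A lemma that goes back to Flanders \cite{Flanders}, and that is also basic in the theory of locally linearly dependent operators \cite{Amitsur,BS}, shows that the two numbers differ at most by a factor of two.
That factor is the whole gain of the TOAR method, and Theorem \ref{thm:minmax} removes it by using the Krylov structure.
The principle that two equal consecutive increments reveal a fixed subspace has a precedent in the study of secant varieties \cite{Adlandsvik}.
The proof of Theorem \ref{thm:stable} combines a quantitative form of Flanders' lemma, obtained through the maximal volume principle \cite{GT}, with an extension of the similarity transformation used in \cite{MP}.

We close the introduction by fixing some notation.
Block vectors are written in boldface, and $\|\cdot\|$ is the Euclidean or the spectral norm.
The orthogonal projector onto a subspace $\cS$ is $P_\cS$, and $\mathrm{dist}(\cS,\cT):=\|P_\cS-P_\cT\|$.
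We write $\sigma_i(X)$ for the $i$th largest singular value of $X$, which is zero if $i$ exceeds the rank.
By $\cP$ we denote the set of $1\times d$ row vectors with entries in $\CC[\lambda]$, and by $\cP_k$ the $dk$--dimensional space of those of degree less than $k$, with the Euclidean norm of the coefficients.
The \emph{order} $\ord R$ of a matrix polynomial $R$ without zero rows is the sum of the degrees of its rows.

\section{Compact representations and the stability analysis by Meerbergen and P\'erez}\label{sec:review}

This section recalls why the known methods save memory, and puts the reason in the general form that will turn out to be necessary.

The TOAR method works with the companion matrix
\begin{equation}\label{eq:companion}
C=\begin{bmatrix}A&B\\ I_n&0\end{bmatrix},\qquad\mbox{which satisfies}\qquad
\begin{bmatrix}0&I_n\end{bmatrix}C=\begin{bmatrix}I_n&0\end{bmatrix}.
\end{equation}
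Because of this identity, only the first block of $C\bv$ can be new.
In floating point arithmetic, the computed basis spans a Krylov subspace of a nearby matrix $C+E$ \cite{TOAR}, where $E$ depends on the starting vector and $C+E$ need not satisfy the identity.
Meerbergen and P\'erez \cite[Section 3]{MP} restore it with a similarity transformation close to $I_{2n}$.
They conclude that, for well--scaled $A$ and $B$, the columns of the computed $Q$ span a subspace close to a second--order Krylov subspace of nearby matrices.

To generalize \eqref{eq:companion}, we associate with $p=\sum_i p_i\lambda^i\in\cP$ the matrix
\[
p[L]:=\sum_i(p_i\otimes I_n)L^i\in\CC^{n\times dn},
\]
which is a linear combination of block rows of powers of $L$.
Then
\begin{equation}\label{eq:basic}
\cG_k(L;\bv)=\{p[L]\bv\;:\;p\in\cP_k\},\qquad\mbox{and}\qquad (fp)[L]=p[L]f(L)\quad\mbox{for }f\in\CC[\lambda].
\end{equation}

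\begin{definition}\label{def:relation}
Let $\cV\subseteq\CC^{dn}$ be an invariant subspace of $L$.
A \emph{relation} for $L$ on $\cV$ is a pair $(R,\cT)$, where $R$ is an $r\times d$ matrix polynomial of rank $r$ over $\CC(\lambda)$, with $0\leq r\leq d$, and $\cT$ is a subspace of $\CC^n$ such that
\[
p[L]\,\cV\subseteq\cT\qquad\mbox{for every row $p$ of $R$.}
\]
Its \emph{rate} is $\rho:=d-r$ and its \emph{cost} is $c:=\ord R+\dim\cT$.
When $\cV$ is not mentioned, it is $\CC^{dn}$.
\end{definition}

The identity in \eqref{eq:companion} is the relation with $R=\begin{bmatrix}-1&\lambda\end{bmatrix}$ and $\cT=\{0\}$.
The CORK method rests on an identity $(N\otimes I_n)L=M\otimes I_n$ with $N\in\CC^{(d-1)\times d}$ of full rank.
This is the relation $(\lambda N-M,\{0\})$, of rate $1$ and cost $d-1$.
A nonzero $\cT$ accommodates perturbations of low rank.
Every matrix has the \emph{empty relation}, with $r=0$ and $\cT=\{0\}$, of rate $d$ and cost $0$.

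\begin{remark}\label{rem:eigenvectors}
If $L\mathbf{x}=\mu\mathbf{x}$, then $p[L]\mathbf{x}=(p(\mu)\otimes I_n)\mathbf{x}$.
So, for diagonalizable $L$, a relation with $\cT=\{0\}$ says exactly that each eigenvector lies in $\ker R(\mu)\otimes\CC^n$.
For rate one, this is the familiar form $\mathbf{x}=f(\mu)\otimes x$, with one polynomial vector $f$ for all eigenvalues at which $R$ has full rank.
\end{remark}

We will use the existence of row reduced bases \cite{Forney}, \cite[Section 6.3]{Kailath}: every $\CC[\lambda]$--submodule $\cM$ of $\cP$ has generators $R_1,\hdots,R_r$, linearly independent over $\CC(\lambda)$ and of degrees $\ell_1,\hdots,\ell_r$, such that for every $k$
\begin{equation}\label{eq:reduced}
\{\lambda^tR_i\;:\;1\leq i\leq r,\ 0\leq t<k-\ell_i\}\quad\mbox{is a basis of}\quad\cM\cap\cP_k.
\end{equation}

\begin{lemma}\label{lem:easy}
Let $\cV$ be an invariant subspace of $L$.
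\begin{itemize}
\item[\rm (i)] If $L$ has a relation on $\cV$ of rate $\rho$ and cost $c$, then $\dim\cG_k(L;\bv)\leq\rho k+c$ for all $\bv\in\cV$ and all $k$.
\item[\rm (ii)] If $p[L]\cV\subseteq\cT$ for all $p$ in a subspace of $\cP_k$ of dimension $dk-m$, then $L$ has a relation $(R,\cT)$ on $\cV$ whose rate $\rho$ satisfies $\rho k+\ord R\leq m$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $R_i$ be the rows of $R$, of degrees $\ell_i$.
The vectors $\lambda^tR_i$ with $0\leq t<k-\ell_i$ are linearly independent, so they span a subspace $\cN\subseteq\cP_k$ of codimension at most $\rho k+\ord R$.
By \eqref{eq:basic}, $p[L]\cV\subseteq\cT$ for $p\in\cN$, and the bound follows.

(ii) By \eqref{eq:basic}, the set $\cM$ of all $p\in\cP$ with $p[L]\cV\subseteq\cT$ is a submodule.
Let $R$ consist of those generators in \eqref{eq:reduced} that have degree less than $k$, and let $d-\rho$ be their number.
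Then $(d-\rho)k-\ord R=\dim(\cM\cap\cP_k)\geq dk-m$.
\end{proof}

Restricting attention to the format \eqref{eq:compact} loses very little.
The next observation applies, for instance, to the family of all matrices obtained from a given companion form as the $n\times n$ coefficients vary.
It shows that, up to terms independent of $n$, no continuous format that determines the subspace without recourse to $L$ is more economical.

\begin{proposition}\label{prop:formats}
Let $\mathfrak{L}$ be a set of $dn\times dn$ matrices that is invariant under conjugation by $I_d\otimes U$ for every unitary $U$, and suppose that $\dim\cG_k(L_0;\bv_0)=g$ for some $L_0\in\mathfrak{L}$ and some $\bv_0$.
If there is a continuous injective map from $\{\cK_k(L;\bv):L\in\mathfrak{L},\ \bv\in\CC^{dn}\}$ to $\mathbb{R}^s$, then $s\geq 2g(n-g)$.
\end{proposition}
\begin{proof}
For $g$--dimensional subspaces $\cS$ near $\cG_k(L_0;\bv_0)$, choose continuously a unitary $U_\cS$ that maps $\cG_k(L_0;\bv_0)$ onto $\cS$.
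The subspace $(I_d\otimes U_\cS)\cK_k(L_0;\bv_0)$ belongs to the given family, and its block span is $\cS$.
Hence, an open subset of a manifold of real dimension $2g(n-g)$ is mapped continuously and injectively into $\mathbb{R}^s$.
Invariance of domain gives the bound.
\end{proof}

\section{A min--max formula for the storage of two--level Krylov methods}\label{sec:minmax}

Call $\cV$ a \emph{cyclic subspace} of $L$ if $\cV=\{f(L)\bv_0:f\in\CC[\lambda]\}$ for some $\bv_0\neq 0$.
These are the vectors that polynomial restarts can produce from $\bv_0$.
The whole space is cyclic if and only if $L$ is nonderogatory.
For $k\geq 0$, we compare the worst--case storage on $\cV$ with the best bound that a relation can certify:
\[
g_k:=\max_{\bv\in\cV}\dim\cG_k(L;\bv),\qquad
\gamma_k:=\min_{(R,\cT)}\;(\rho k+\ord R+\dim\cT),
\]
where the minimum is over all relations for $L$ on $\cV$.
Lemma \ref{lem:easy} gives $g_k\leq\gamma_k$, and $g_0=\gamma_0=0$.
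Theorem \ref{thm:minmax} is the converse.
We first state it and draw a consequence, and then turn to its proof.

\begin{theorem}\label{thm:minmax}
Let $\cV$ be a cyclic subspace of $L\in\CC^{dn\times dn}$, and let $\Delta_k:=g_k-g_{k-1}$ for $k\geq 1$.
\begin{itemize}
\item[\rm (i)] The increments satisfy $d\geq\Delta_1\geq\Delta_2\geq\cdots\geq 0$.
\item[\rm (ii)] If $\Delta_j=\Delta_{j+1}=\rho$, then $L$ has a relation on $\cV$ of rate $\rho$ and cost $g_j-\rho j$.
\item[\rm (iii)] The equality
\begin{equation}\label{eq:minmax}
\max_{\bv\in\cV}\dim\cG_k(L;\bv)=\min_{(R,\cT)}\;(\rho k+\ord R+\dim\cT)
\end{equation}
holds for all but at most $d-2$ values of $k$, and $0\leq\gamma_k-g_k\leq d^2/8$ for all $k$.
\end{itemize}
\end{theorem}

For the $2\times 2$ block matrices of quadratic problems there are no exceptional steps, and one integer determines the storage.

\begin{corollary}\label{cor:quadratic}
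Let $L\in\CC^{2n\times 2n}$ be nonderogatory, and let
\[
c:=\min\left\{\max\{\deg f_1,\deg f_2\}+\mathrm{rank}\left(\begin{bmatrix}I_n&0\end{bmatrix}f_1(L)+\begin{bmatrix}0&I_n\end{bmatrix}f_2(L)\right)\right\},
\]
where $f_1,f_2$ range over the scalar polynomials that are not both zero.
Then
\[
\max_{\bv\in\CC^{2n}}\dim\cG_k(L;\bv)=\min\{2k,\ k+c,\ n\}\qquad\mbox{for all }k.
\]
\end{corollary}
\begin{proof}
The least costs of relations of rates $2$ and $1$ are $0$ and $c$.
The relation $(I_2,\CC^n)$ has rate $0$ and cost $n$.
No relation of rate $0$ is cheaper, because $g_{2n}=n$.
Now apply \eqref{eq:minmax}.
\end{proof}

Two lemmas prepare the proof of Theorem \ref{thm:minmax}.
Let $\Omega$ be the set of all $\bv\in\cV$ such that $\dim\cG_k(L;\bv)=g_k$ for every $k$.
Only the values $k\leq\dim\cV$ matter, and each condition says that a matrix depending linearly on $\bv$ has its largest possible rank.
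So $\Omega$ is a nonempty Zariski open subset of $\cV$, invariant under nonzero scalings.
We also define
\[
\cN_k(\bv):=\{p\in\cP_k\;:\;p[L]\bv=0\},
\]
and we let $\cR_k(\bv)$ be the span of $\cN_k(\bv)$ over the field $\CC(\lambda)$.
Notice that $\dim\cN_k(\bv)=dk-g_k$ for $\bv\in\Omega$.
Lemma \ref{lem:increment} reads the increments from these spaces.

\begin{lemma}\label{lem:increment}
If $\bv\in\Omega$ and $k\geq 1$, then $\cR_k(\bv)$ has dimension $d-\Delta_k$ over $\CC(\lambda)$.
\end{lemma}
\begin{proof}
The line $t\mapsto\bv-tL\bv$ meets $\Omega$ at $t=0$, so it leaves $\Omega$ at finitely many points only.
Thus, $\bw:=(L-\tau I)\bv\in\Omega$ for all but finitely many $\tau\in\CC$.
Consider the evaluation map $p\mapsto p(\tau)$ on $\cN_k(\bv)$.
For all but finitely many $\tau$, its image has the dimension of $\cR_k(\bv)$.
By \eqref{eq:basic}, its kernel is $(\lambda-\tau)\cN_{k-1}(\bw)$.
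For a suitable $\tau$ we obtain
\[
\dim\cR_k(\bv)=(dk-g_k)-(d(k-1)-g_{k-1})=d-\Delta_k,
\]
as claimed.
\end{proof}

By a \emph{move} we mean the passage from a vector $\bv\in\Omega$ to a vector $(aL+bI)\bv$, with $(a,b)\neq(0,0)$, that also lies in $\Omega$.
Lemma \ref{lem:moves} is the only place where we need $\cV$ to be cyclic.

\begin{lemma}\label{lem:moves}
There is a vector $\bv_*\in\Omega$ such that the set $\mathcal{D}$ of vectors reachable from $\bv_*$ by finitely many moves is dense in $\cV$.
\end{lemma}
\begin{proof}
The vectors that generate $\cV$ form a nonempty Zariski open set, so one of them, $\bv_*$, lies in $\Omega$.
Let $s=\dim\cV$.
Every polynomial of degree at most $s$ is a product of $s$ polynomials of degree at most one.
Therefore, the map
\[
(a_1,b_1,\hdots,a_s,b_s)\mapsto(a_sL+b_sI)\cdots(a_1L+b_1I)\bv_*
\]
from $\CC^{2s}$ to $\cV$ is onto.
The parameters for which all $(a_i,b_i)$ are nonzero and all partial products lie in $\Omega$ form a Zariski open set.
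This set contains the point with all $a_i=0$ and $b_i=1$, so it is dense in $\CC^{2s}$.
Its image is dense in $\cV$ and is contained in $\mathcal{D}$.
\end{proof}

\begin{proof} {\bf (of Theorem \ref{thm:minmax})}.
Part (i) follows from Lemma \ref{lem:increment}, since $\cN_k(\bv)\subseteq\cN_{k+1}(\bv)$.

For part (ii), put $r=d-\rho$.
Lemma \ref{lem:increment} shows that $\cR_j(\bv)=\cR_{j+1}(\bv)$ for every $\bv\in\Omega$, both having dimension $r$.
If a move leads from $\bv$ to $\bw=(aL+bI)\bv$, then
\[
(a\lambda+b)\,\cN_j(\bw)\subseteq\cN_{j+1}(\bv).
\]
Hence $\cR_j(\bw)\subseteq\cR_j(\bv)$, and equality holds by dimension.
It follows that $\cR_j(\bv)$ and $\cR_{j+1}(\bv)$ equal one fixed space $\cR$ for all $\bv$ in the set $\mathcal{D}$ of Lemma \ref{lem:moves}.

Let the rows of $R$ be generators of the module $\cM:=\cR\cap\cP$ as in \eqref{eq:reduced}.
There are $r$ of them.
Since $\cM\cap\cP_j$ spans $\cR$, all of them have degree less than $j$.
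Thus, $\dim(\cM\cap\cP_k)=rk-\ord R$ for $k\geq j$.
For $\bv\in\mathcal{D}$ and $k\in\{j,j+1\}$, define
\[
\cT_k(\bv):=\{p[L]\bv\;:\;p\in\cM\cap\cP_k\}.
\]
As $\cN_k(\bv)\subseteq\cM\cap\cP_k$, we have
\begin{equation}\label{eq:dimT}
\dim\cT_k(\bv)=rk-\ord R-(dk-g_k)=g_k-\rho k-\ord R.
\end{equation}
The right--hand side is the same for $k=j$ and $k=j+1$, so $\cT_j(\bv)=\cT_{j+1}(\bv)$.
If a move leads from $\bv\in\mathcal{D}$ to $\bw$, then \eqref{eq:basic} gives $\cT_j(\bw)\subseteq\cT_{j+1}(\bv)=\cT_j(\bv)$, and equality holds by \eqref{eq:dimT}.
Consequently, $\cT_j(\bv)$ is one fixed subspace $\cT$ for all $\bv\in\mathcal{D}$.
Each row $p$ of $R$ satisfies $p[L]\mathcal{D}\subseteq\cT$ and, by density, $p[L]\cV\subseteq\cT$.
So $(R,\cT)$ is a relation of rate $\rho$, and its cost is $g_j-\rho j$ by \eqref{eq:dimT}.

For part (iii), call $k$ \emph{exceptional} if $g_k<\gamma_k$.
In the situation of part (ii), none of $j-1$, $j$ and $j+1$ is exceptional.
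If $\Delta_k=d$, then $g_k=dk$, and the empty relation shows that $k$ is not exceptional.
The increments are monotone and eventually zero.
Hence, for an exceptional $k$, each of the values $\Delta_k$ and $\Delta_{k+1}$ occurs only once in the sequence of increments, and
\[
d>\Delta_k>\Delta_{k+1}>0.
\]
The map $k\mapsto\Delta_k$ therefore sends the exceptional indices injectively into $\{2,\hdots,d-1\}$, and there are at most $d-2$ of them.

Finally, let $k$ be exceptional, let $s=\Delta_k$, and let $k_-<k<k_+$ be the nearest indices that are not exceptional.
All rates lie between $0$ and $d$, so $\gamma_k\leq g_{k_-}+d(k-k_-)$ and $\gamma_k\leq g_{k_+}$.
The increments $\Delta_{k_-+1},\hdots,\Delta_k$ are distinct integers in $[s,d-1]$, and $\Delta_{k+1},\hdots,\Delta_{k_+}$ are distinct integers in $[1,s-1]$.
We conclude that
\[
\gamma_k-g_k\leq\min\left\{\frac{(d-s)(d-s+1)}{2},\ \frac{(s-1)s}{2}\right\}\leq\frac{d^2}{8},
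\]
because one of $d-s$ and $s-1$ is at most $(d-1)/2$.
\end{proof}

Exceptional steps do occur.
The following example is built on the $3\times 3$ skew--symmetric matrices, the standard case in which the commutative and noncommutative ranks differ \cite{FR}.

\begin{example}\label{ex:skew}
{\rm
Let $d=4$ and $n\geq 12$, let $A$ be diagonal with distinct nonzero entries, and let $J\in\CC^{n\times 3}$ consist of the first three columns of $I_n$.
Define $\bw=L\bv$ by
\[
w^{[1]}=Av^{[4]},\qquad w^{[i+1]}=v^{[i]}+tJ(e_i\times J^Tv^{[1]}),\quad i=1,2,3,
\]
where $\times$ is the bilinear cross product on $\CC^3$.
The eigenvalues are simple for $t=0$, so $L$ is nonderogatory for small $t\neq 0$.
The three cross products span at most a plane, and so $g_2\leq 7$.

Suppose that $\gamma_2\leq 7$.
As in the proof of Lemma \ref{lem:easy}(i), there are subspaces $\cN\subseteq\cP_2$ and $\cT$, with $\dim\cN>\dim\cT$, such that $p[L]$ has range in $\cT$ for all $p\in\cN$.
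Each $p\in\cP_2$ is determined by the parameters $a\in\CC^4$, $b\in\CC$ and $y\in\CC^3$ in
\[
p[L]\bv=\sum_{j=1}^4a_jv^{[j]}+bAv^{[4]}+tJ(y\times J^Tv^{[1]}).
\]
If $(a,b)\neq 0$, this map has rank at least $n-4>7\geq\dim\cT$.
Hence, $\cN$ is identified with a space of vectors $y$.
The corresponding ranges span a space of dimension $2$ if $\dim\cN=1$, and of dimension $3$ if $\dim\cN\in\{2,3\}$.
This contradicts $\dim\cN>\dim\cT$, so $g_2<\gamma_2$.
}
\end{example}

\section{Matrices whose Krylov subspaces are compact up to forward and backward errors}\label{sec:stable}

A numerical method does not need an exact compact representation.
It may perturb the matrix, differently for each starting vector, and it may return a subspace that is only close to a Krylov subspace.
Theorem \ref{thm:stable} shows that this freedom only adds matrices that are close to those with an exact relation.
Here $L$ may be derogatory, and relations are on the whole space.

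\begin{theorem}\label{thm:stable}
Let $k\geq 2$ and $d\leq m<dk$.
There are constants $\Gamma,\beta>0$, depending only on $d$ and $k$, with the following property.
Let $L\in\CC^{dn\times dn}$ with $\|L\|\leq 1$, let $\delta\geq 0$, and assume that for every unit vector $\bv$ there is a subspace $\cS\subseteq\CC^n$ of dimension at most $m$ such that
\begin{equation}\label{eq:hyp}
\left\|\left(I_d\otimes(I_n-P_\cS)\right)L^i\bv\right\|\leq\delta,\qquad\mbox{for }i=0,1,\hdots,k-1.
\end{equation}
Then there is a matrix $E$ with $\|E\|\leq\Gamma\delta^\beta$ such that $L+E$ has a relation $(R,\cT)$ of some rate $\rho$ with
\begin{equation}\label{eq:concl}
\dim\cT\leq m\qquad\mbox{and}\qquad\rho k+\ord R\leq m.
\end{equation}
For $k=2$, one can take $\|E\|\leq 9d\,\delta$ and $R=\lambda N-M$, where $N$ has $2d-m$ orthonormal rows.
\end{theorem}

\begin{remark}
By \eqref{eq:concl} and Lemma \ref{lem:easy}, we have $\rho\leq m/k$ and
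\[
\dim\cG_j(L+E;\bv)\leq 2m+\rho(j-k)\qquad\mbox{for all $\bv$ and all $j$.}
\]
So an approximate saving at one value of $k$ implies an exact saving, at the same rate or a better one, for all sufficiently large $j$ and for one nearby matrix.
\end{remark}

Theorem \ref{thm:stable} has two consequences.
The first one, for $\delta=0$, extends the characterization to derogatory matrices at the price of a larger cost.

\begin{corollary}\label{cor:FM}
Let $L\in\CC^{dn\times dn}$, and let $0\leq\rho<d$ and $c\geq d$ be integers.
If $L$ has a relation of rate at most $\rho$ and cost at most $c$, then
\begin{equation}\label{eq:linear}
\dim\cG_k(L;\bv)\leq\rho k+c\qquad\mbox{for all }\bv\in\CC^{dn}
\end{equation}
and all $k$.
Conversely, if \eqref{eq:linear} holds for $k=c+1$, then $L$ has a relation of rate at most $\rho$ and cost less than $2(\rho+1)(c+1)$.
\end{corollary}
\begin{proof}
The first assertion is Lemma \ref{lem:easy}(i).
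For the second, use Theorem \ref{thm:stable} with $\delta=0$, $k=c+1$ and $m=\rho k+c=(\rho+1)k-1$.
\end{proof}

The second consequence is a converse to stability results of the kind proved in \cite{TOAR,MP}.

\begin{corollary}\label{cor:mixed}
Let $\|L\|\leq 1$, $k\geq 2$ and $d\leq m<dk$.
Suppose that, for every unit vector $\bv$, some method returns a matrix \eqref{eq:compact} in which $Q$ has at most $m$ columns and
\[
\mathrm{dist}\left(\mathrm{span}\{\mathbf{V}_k\},\ \cK_k(L+E_\bv;\widetilde{\bv})\right)\leq\epsilon
\]
for some $E_\bv$ and $\widetilde{\bv}$ with $\|E_\bv\|\leq\epsilon$ and $\|\widetilde{\bv}-\bv\|\leq\epsilon$.
Then the conclusion of Theorem \ref{thm:stable} holds with $\delta=(1+\epsilon)^{k+1}-1$.
In particular, if $k=2$ and $m=d+\rho$, then there is one matrix $E$, with $\|E\|\leq 9d((1+\epsilon)^3-1)$, such that $\dim\cG_j(L+E;\bv)\leq\rho j+2d$ for all $\bv$ and all $j$.
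\end{corollary}
\begin{proof}
Take $\cS=\mathrm{span}\{Q\}$.
The vector $(L+E_\bv)^i\widetilde{\bv}$ has norm at most $(1+\epsilon)^{i+1}$ and differs from $L^i\bv$ by at most $(1+\epsilon)^{i+1}-1$.
So the left--hand side of \eqref{eq:hyp} is at most $(1+\epsilon)^{i+2}-1$.
For $k=2$ and $m=d+\rho$, the relation has rate $\rho$ and cost at most $(d-\rho)+(d+\rho)$.
\end{proof}

We prove Theorem \ref{thm:stable} by first finding an approximate relation that does not depend on $\bv$, and then making it exact.
The first task is done by Lemma \ref{lem:maxvol}, which for $\delta=0$ is the lemma of Flanders \cite{Flanders}.

\begin{lemma}\label{lem:maxvol}
Let $\Phi:\CC^{dn}\to\CC^{n\times s}$ be linear, let $0\leq m<s$, and assume that $\sigma_{m+1}(\Phi(\bv))\leq\delta\|\bv\|$ for all $\bv$.
Then there are subspaces $\cT\subseteq\CC^n$ and $\cN\subseteq\CC^s$, with $\dim\cT\leq m$ and $\dim\cN=s-m$, such that
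\[
\|(I_n-P_\cT)\Phi(\bv)p\|\leq 2\sqrt{m+1}\;\delta\,\|\bv\|\,\|p\|\qquad\mbox{for all $\bv$ and all $p\in\cN$.}
\]
\end{lemma}
\begin{proof}
If every $\Phi(\bv)$ has rank less than $m$, we replace $m$ by the largest rank and $\delta$ by $0$, and shrink $\cN$ at the end.
The case $m=0$ is trivial.
So we may assume that $m\geq 1$ and that the maximum $\nu$ of $\sigma_1(\Phi(\bv))\cdots\sigma_m(\Phi(\bv))$ over unit vectors is positive.
Let it be attained at $\bv_0$, and let the columns of $U$ and $V$ be $m$ leading left and right singular vectors of $\Phi(\bv_0)$.
We take $\cT=\mathrm{span}\{U\}$ and $\cN=\mathrm{span}\{V\}^\perp$.

Fix unit vectors $y\perp\cT$, $p\in\cN$ and $\bw\perp\bv_0$, and define, for $t\in\CC$,
\[
h_0(t)=\det\left(U^*\Phi(\bv_0+t\bw)V\right),\qquad
h(t)=\det\left(\begin{bmatrix}U&y\end{bmatrix}^*\Phi(\bv_0+t\bw)\begin{bmatrix}V&p\end{bmatrix}\right).
\]
The definition of $\nu$ and the hypothesis give
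\[
|h_0(t)|\leq\nu(1+|t|^2)^{m/2}\qquad\mbox{and}\qquad|h(t)|\leq\nu\delta(1+|t|^2)^{(m+1)/2}.
\]
Since $h_0(0)=\nu$, the first inequality forces $h_0'(0)=0$.
Since $U^*\Phi(\bv_0)p=0$ and $y^*\Phi(\bv_0)V=0$, we have $h(t)=h_0(t)\,y^*\Phi(\bv_0+t\bw)p+O(t^2)$.
Thus, $h'(0)=\nu\,y^*\Phi(\bw)p$.
Cauchy's estimate on the circle $|t|=(m+1)^{-1/2}$ now yields
\[
|y^*\Phi(\bw)p|\leq\sqrt{\mathrm{e}\,(m+1)}\;\delta.
\]
Moreover, $|y^*\Phi(\bv_0)p|\leq\sigma_{m+1}(\Phi(\bv_0))\leq\delta$.
Hence, the linear functional $\bv\mapsto y^*\Phi(\bv)p$ has norm at most $\sqrt{1+\mathrm{e}(m+1)}\,\delta\leq 2\sqrt{m+1}\,\delta$.
\end{proof}

If $R(\lambda)$ has full rank for every $\lambda$, an approximate relation can be repaired by a similarity transformation, as in \cite{MP}.
The points where $R(\lambda)$ loses rank call for a further perturbation of $L$.
Lemma \ref{lem:staircase} provides it through the deflation used in staircase algorithms \cite{GW}; see \cite{LS} for related lifting results in operator algebras.

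\begin{lemma}\label{lem:staircase}
For every integer $s\geq 0$ there is a number $a$ with the following property.
Let $L$ be an operator on a finite--dimensional Hilbert space $\cH$, let $Z_1,\hdots,Z_r$ be linear maps from $\cH$ to $\CC^n$, and let $\mu_1\mid\mu_2\mid\cdots\mid\mu_r$ be monic polynomials of degree at most $s$.
Let $\kappa\geq 2$ bound $\|L\|$, all $\|Z_i\|$, and the moduli of the roots of $\mu_r$.
If $\|Z_i\mu_i(L)\|\leq\xi$ for all $i$, then there are $L'$ and $Z_i'$ such that, for all $i$,
\[
Z_i'\mu_i(L')=0,\qquad\|L'-L\|\leq\kappa^a\xi^{2^{-s}}\qquad\mbox{and}\qquad\|Z_i'-Z_i\|\leq\kappa^a\xi^{2^{-s}}.
\]
\end{lemma}
\begin{proof}
For $\xi=0$ nothing has to be changed, and for $\xi\geq 1$ we can take $Z_i'=0$ and $L'=L$.
Let $0<\xi<1$.
Whenever $\mu_i=1$ we have $\|Z_i\|\leq\xi$, and we put $Z_i'=0$.
This settles the case $s=0$, and we proceed by induction on $s$.

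The remaining polynomials, if any, have a common root $z$.
Write $\mu_i=(\lambda-z)q_i$ for them.
Let $\cH_1$ be spanned by the left singular vectors of $L-zI$ with singular values larger than $\sqrt{\xi}$, and let $L_1:=zI+P_{\cH_1}(L-zI)$.
Then $\|L_1-L\|\leq\sqrt{\xi}$, and the range of $L_1-zI$ lies in $\cH_1$.
In particular, $\cH_1$ is invariant under $L_1$.

A unit vector $x\in\cH_1$ equals $(L-zI)x'$ for some $x'$ with $\|x'\|\leq 1/\sqrt{\xi}$.
So $\|Z_iq_i(L)x\|=\|Z_i\mu_i(L)x'\|\leq\sqrt{\xi}$.
Replacing $L$ by $L_1$ in one linear factor of $q_i$ at a time, we get
\[
\|Z_iq_i(L_1)x\|\leq\left(1+s\kappa(3\kappa)^s\right)\sqrt{\xi}.
\]
Apply the induction hypothesis to the polynomials $q_i$ and the restrictions of $L_1$ and $Z_i$ to $\cH_1$, with $\kappa^2$ in place of $\kappa$.
Extend the resulting perturbations by zero on $\cH_1^\perp$, and add them to $L_1$ and $Z_i$ to obtain $L'$ and $Z_i'$.
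The required bounds hold for a suitable $a$.
The range of $L'-zI$ still lies in $\cH_1$, and $Z_i'q_i(L')$ vanishes on $\cH_1$.
Therefore, $Z_i'\mu_i(L')=Z_i'q_i(L')(L'-zI)=0$.
\end{proof}

Let $\mathbb{G}$ be the compact manifold of all $(dk-m)$--dimensional subspaces of $\cP_k$.
It does not depend on $n$.
Given $\cN\in\mathbb{G}$, let the rows of a matrix polynomial $P$ be an orthonormal basis of $\cN$.
The Smith form of $P$ \cite[Section 6.3]{Kailath} provides matrix polynomials $F$, $G$, $H$, $S$ and $D=\mathrm{diag}(\mu_1,\hdots,\mu_r)$, with monic $\mu_1\mid\cdots\mid\mu_r$, such that
\begin{equation}\label{eq:smith}
FP=DG,\qquad P=HDG\qquad\mbox{and}\qquad GS=I_r.
\end{equation}
The usual reduction to Smith form takes a number of polynomial divisions that is bounded in terms of the size and the degree of $P$.
So all degrees in \eqref{eq:smith} can be kept below a bound $s$ that depends only on $d$ and $k$.
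For $\kappa\geq 2$, we call $\cN$ \emph{$\kappa$--bounded} if such data exist with all coefficients of modulus at most $\kappa$.
Every $\cN$ is $\kappa$--bounded for some $\kappa$, and the set of such pairs $(\cN,\kappa)$ is semialgebraic.

\begin{lemma}\label{lem:repair}
There are an integer $a>0$ and a rational $\alpha>0$, depending only on $d$ and $k$, with the following property.
Let $\|L\|\leq 1$, let $\Pi$ be an orthogonal projector on $\CC^n$, and let $\cN\in\mathbb{G}$ be $\kappa$--bounded.
If $\|\Pi\,p[L]\|\leq\xi\|p\|$ for all $p\in\cN$, and $\kappa^a\xi^\alpha\leq 1$, then there is a matrix $E$ with $\|E\|\leq\kappa^a\xi^\alpha$ such that $\Pi\,p[L+E]=0$ for all $p\in\cN$.
\end{lemma}
\begin{proof}
Let $\alpha=2^{-s}$, and write $\kappa^{O(1)}$ for a power of $\kappa$ whose exponent depends only on $d$ and $k$.
For a matrix polynomial $X=\sum_jX_j\lambda^j$ and a matrix $Y$ of compatible size, put
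\[
X[Y;L]:=\sum_j(X_j\otimes I_n)YL^j.
\]
Then $(X\widehat{X})[Y;L]=X[\widehat{X}[Y;L];L]$ and $p[L]=p[I;L]$.

Let $Z_1,\hdots,Z_r$ be the block rows of $(I_r\otimes\Pi)G[I;L]$.
We have $\|Z_i\|\leq\kappa^{O(1)}$, and the first identity in \eqref{eq:smith} together with \eqref{eq:basic} gives $\|Z_i\mu_i(L)\|\leq\kappa^{O(1)}\xi$.
Lemma \ref{lem:staircase} yields $L'$ and $Z_i'$, within $\kappa^{O(1)}\xi^\alpha$ of $L$ and $Z_i$, such that $Z_i'\mu_i(L')=0$.
Replacing $Z_i'$ by $\Pi Z_i'$, we may assume that $Z_i'=\Pi Z_i'$.
Let $Z'$ have block rows $Z_i'$, and define
\[
W:=(I_r\otimes\Pi)G[I;L']-Z'\qquad\mbox{and}\qquad Y:=I_{dn}-S[W;L'].
\]
If $a$ is large enough, then $\|L'\|\leq 2$, both $\|W\|$ and $\|Y-I_{dn}\|$ are at most $\kappa^{O(1)}\xi^\alpha\leq 1/2$, and $L+E:=YL'Y^{-1}$ satisfies $\|E\|\leq\kappa^a\xi^\alpha$.

From $GS=I_r$ and $(I_r\otimes\Pi)W=W$, we get $(I_r\otimes\Pi)G[Y;L']=Z'$.
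Consequently, $(I_r\otimes\Pi)G[I;L+E]=Z'Y^{-1}$.
If $p$ is the $i$th row of $DG$, it follows that
\[
\Pi\,p[L+E]=Z_i'Y^{-1}\mu_i(L+E)=Z_i'\mu_i(L')Y^{-1}=0.
\]
By the second identity in \eqref{eq:smith}, the same holds for every $p\in\cN$.
\end{proof}

\begin{remark}
For the relation in \eqref{eq:companion}, one can take $D=1$, $G=\begin{bmatrix}-1&\lambda\end{bmatrix}$ and $S=\begin{bmatrix}-1&0\end{bmatrix}^T$.
With $\Pi=I_n$ and a perturbed companion matrix $L=C+[E_{ij}]$, the construction gives $Y=\left[\begin{smallmatrix}I_n+E_{21}&E_{22}\\0&I_n\end{smallmatrix}\right]$.
Up to the left factor $I_2\otimes(I_n+E_{21})^{-1}$, this is the transformation of \cite{MP}.
Restoring a companion structure in this way goes back to Van Dooren and Dewilde \cite{VD}.
\end{remark}

\begin{proof} {\bf (of Theorem \ref{thm:stable})}.
Identify $\cP_k$ with $\CC^{dk}$, and let $\Phi(\bv)\in\CC^{n\times dk}$ be the matrix of $p\mapsto p[L]\bv$.
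Its columns are the blocks of $\bv,L\bv,\hdots,L^{k-1}\bv$.
By \eqref{eq:hyp}, $\sigma_{m+1}(\Phi(\bv))\leq\sqrt{k}\,\delta\|\bv\|$.
Since $m+1\leq dk$, Lemma \ref{lem:maxvol} gives $\cN\in\mathbb{G}$ and a subspace $\cT$ of dimension at most $m$ such that, with $\Pi=I_n-P_\cT$,
\begin{equation}\label{eq:approx}
\|\Pi\,p[L]\|\leq 2k\sqrt{d}\;\delta\,\|p\|\qquad\mbox{for all }p\in\cN.
\end{equation}
If $\delta=0$, then Lemma \ref{lem:easy}(ii) gives \eqref{eq:concl} with $E=0$.

Let $\delta>0$.
We cannot control the value of $\kappa$ for $\cN$ itself, so we allow $\cN$ to move.
Because $\|p[L]\|\leq\sqrt{k}\,\|p\|$ on $\cP_k$, every $\cN_0\in\mathbb{G}$ satisfies \eqref{eq:approx} with $\delta$ replaced by $\delta+\mathrm{dist}(\cN,\cN_0)$.
With $a$ and $\alpha$ from Lemma \ref{lem:repair}, define
\[
\omega(\delta):=\sup_{\cN\in\mathbb{G}}\ \inf\left\{\kappa^a\left(2k\sqrt{d}\,\left(\delta+\mathrm{dist}(\cN,\cN_0)\right)\right)^\alpha\;:\;\cN_0\in\mathbb{G}\mbox{ is $\kappa$--bounded}\right\}.
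\]
We claim that $\omega(\delta)\to 0$ as $\delta\to 0$.
Given $\eta>0$, choose for each $\cN_0$ an admissible $\kappa$ and then a radius $\theta>0$ with $\kappa^a(4k\sqrt{d}\,\theta)^\alpha\leq\eta$.
Finitely many of the corresponding open balls cover $\mathbb{G}$, and $\omega(\delta)\leq\eta$ as soon as $\delta$ is below all their radii.
This proves the claim.

The function $\omega$ is semialgebraic by the Tarski--Seidenberg theorem, and a semialgebraic function of one variable that tends to zero at the origin is bounded near the origin by a multiple of a positive power \cite[Section 2.6]{BCR}.
So there are $\Gamma,\beta,\delta_0>0$ with $\omega(\delta)<\Gamma\delta^\beta\leq 1$ for $0<\delta\leq\delta_0$.
Since $m$ takes finitely many values, they can be chosen to depend only on $d$ and $k$.
For such $\delta$, Lemma \ref{lem:repair} applied to a suitable $\cN_0$, followed by Lemma \ref{lem:easy}(ii), gives $E$ and the relation.
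For $\delta>\delta_0$, we take $E=-L$ and the relation $(\lambda I_d,\{0\})$, which satisfies \eqref{eq:concl} because $d\leq m$, and we enlarge $\Gamma$.

It remains to prove the explicit statement for $k=2$.
Let $r=2d-m$ and $\xi=4\sqrt{d}\,\delta$.
If $n\leq m$, take $E=0$ and $\cT=\CC^n$.
If $\xi>1/3$, take $E=-L$ and $M=0$; then $\|E\|<12\sqrt{d}\,\delta\leq 9d\,\delta$.
In the remaining case $\Pi\neq 0$, and for $p=p_0+p_1\lambda\in\cN$ the bound \eqref{eq:approx} gives
\[
\|p_0\|=\|p_0\otimes\Pi\|\leq\|p_1\|+\tfrac{1}{3}\left(\|p_0\|+\|p_1\|\right),
\]
that is, $\|p_0\|\leq 2\|p_1\|$.
So $p\mapsto p_1$ is injective on $\cN$.
Hence, $\cN$ is spanned by the rows of a pencil $\lambda N-M$, where $N$ has $r$ orthonormal rows, and each row of the pencil has norm at most $\sqrt{5}$.
By \eqref{eq:approx},
\[
Z:=(N\otimes\Pi)L-M\otimes\Pi\qquad\mbox{satisfies}\qquad\|Z\|\leq\sqrt{5r}\,\xi\leq 9d\,\delta.
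\]
With $E:=-(N^*\otimes I_n)Z$ we obtain $\|E\|\leq 9d\,\delta$ and $(N\otimes\Pi)(L+E)=M\otimes\Pi$.
Thus, $(\lambda N-M,\cT)$ is a relation for $L+E$, and $2\rho+\ord R=2(d-r)+r=m$.
\end{proof}

\section{Completeness of the CORK framework}\label{sec:cork}

The TOAR and CORK methods need at most $d+k-1$ vectors for a subspace of dimension $k$.
For $n\geq 3d+1$, Theorem \ref{thm:cork} lists all the matrices that meet this bound.

\begin{theorem}\label{thm:cork}
Let $n\geq 3d+1$ and $L\in\CC^{dn\times dn}$.
The following statements are equivalent.
\begin{itemize}
\item[\rm (i)] $\dim\cG_k(L;\bv)\leq d+k-1$ for all $\bv$ and all $k$.
\item[\rm (ii)] $\dim\cG_2(L;\bv)\leq d+1$ for all $\bv$.
\item[\rm (iii)] At least one of the following holds:
\begin{itemize}
\item[\rm (a)] $(N\otimes I_n)L=M\otimes I_n$, with $M,N\in\CC^{(d-1)\times d}$ and $N$ of full rank;
\item[\rm (b)] $L=M\otimes I_n+(I_d\otimes u)W$, with $M\in\CC^{d\times d}$, $u\in\CC^n$ and $W\in\CC^{d\times dn}$.
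\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
In case (a) there is a relation of rate $1$ and cost $d-1$.
In case (b), $(\lambda I_d-M,\mathrm{span}\{u\})$ is a relation of rate $0$ and cost at most $d+1$.
Since $\dim\cG_1(L;\bv)\leq d$ always holds, (iii) implies (i).
Clearly, (i) implies (ii).

Assume (ii).
Theorem \ref{thm:stable}, with $k=2$, $m=d+1$ and $\delta=0$, gives $M,N\in\CC^{(d-1)\times d}$, with $N$ of full rank, such that the block rows of $(N\otimes I_n)L-M\otimes I_n$ have their ranges in a subspace $\cT$ of dimension at most $d+1$.
If they all vanish, we are in case (a).

Otherwise, let $Z$ be a nonzero one.
Complete $N$ by a row $b$ to a nonsingular matrix, and put $F=(b\otimes I_n)L$ and $\Pi=I_n-P_\cT$.
When $Z\bv\neq 0$, the space $\cG_2(L;\bv)$ meets $\cT$ nontrivially, so
\[
\Phi(\bv):=\Pi\begin{bmatrix}v^{[1]}&\cdots&v^{[d]}&F\bv\end{bmatrix}
\]
has rank at most $d$.
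By continuity, this is true for all $\bv$.
Lemma \ref{lem:maxvol} with $\delta=0$ gives a nonzero pair $(a,t)\in\CC^{1\times d}\times\CC$ such that $\Pi(a\otimes I_n+tF)$ has rank at most $d$.
Here $t\neq 0$, since $\mathrm{rank}\,\Pi\geq n-d-1>d$.
Combining this with the other $d-1$ block rows, we find $\widehat{M}\in\CC^{d\times d}$ and a subspace $\cT_1\supseteq\cT$ of dimension at most $2d+1$ that contains every block of $(L-\widehat{M}\otimes I_n)\bv$, for all $\bv$.

Let $X(\bv)\in\CC^{n\times d}$ have these blocks as columns.
As $n\geq 3d+1$, the blocks of a generic $\bv$ are linearly independent modulo $\cT_1$, and then $\dim\cG_2(L;\bv)=d+\mathrm{rank}\,X(\bv)$.
Hence, $\mathrm{rank}\,X(\bv)\leq 1$ for generic $\bv$, and so for all $\bv$.
It is classical that the nonzero members of a linear space of matrices of rank at most one share either their column space or their row space.
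A common column space $\mathrm{span}\{u\}$ gives case (b).
A common row space $\mathrm{span}\{y^T\}$ gives case (a), with any full rank $N$ such that $Ny=0$, and $M=N\widehat{M}$.
\end{proof}

Now let $\mathcal{A}-\lambda\mathcal{B}$ be a regular $dn\times dn$ pencil, let $\tau\in\CC$ not be an eigenvalue, and put $L=(\mathcal{A}-\tau\mathcal{B})^{-1}\mathcal{B}$.
The rational Krylov subspace with starting vector $\bv$ and shifts $\tau_1,\hdots,\tau_{k-1}\in\CC$, none of them an eigenvalue, is
\begin{equation}\label{eq:rational}
\cK_k(L;q(L)^{-1}\bv),\qquad\mbox{where}\quad q(\lambda)=\prod_{i=1}^{k-1}\left(1-(\tau_i-\tau)\lambda\right).
\end{equation}
So the worst--case storage does not depend on the shifts, and Theorem \ref{thm:minmax} and Corollary \ref{cor:FM} cover rational Krylov methods too.
Following \cite{CORK}, by a \emph{CORK pencil} we mean a pencil whose last $d-1$ block rows are $(M-\lambda N)\otimes I_n$, with $M-\lambda N$ of rank $d-1$ for every $\lambda\in\CC$.

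\begin{corollary}\label{cor:cork}
Let $n\geq 3d+1$, and let $\mathcal{A}-\lambda\mathcal{B}$ be a regular $dn\times dn$ pencil all of whose eigenvalues, finite or infinite, have geometric multiplicity less than $n-1$.
Then all the subspaces \eqref{eq:rational}, for all $k$, have compact representations with at most $d+k-1$ vectors of length $n$ if and only if $X(\mathcal{A}-\lambda\mathcal{B})$ is a CORK pencil for some nonsingular $X$.
\end{corollary}
\begin{proof}
Left multiplication of the pencil does not change $L$.
For a CORK pencil, the last block rows of $(\mathcal{A}-\tau\mathcal{B})L=\mathcal{B}$ read $((M-\tau N)\otimes I_n)L=N\otimes I_n$, which is case (a) of Theorem \ref{thm:cork}.

Conversely, if the storage bound holds, then $L$ satisfies (a) or (b).
We have $(\mathcal{A}-\tau\mathcal{B})^{-1}(\mathcal{A}-\lambda\mathcal{B})=I_{dn}-(\lambda-\tau)L$, so the geometric multiplicities of $L$ are those of the pencil.
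In case (b), if $a$ is a left eigenvector of $M$, written as a row, then $a\otimes y^*$ is a left eigenvector of $L$ for every nonzero $y\perp u$.
This gives a multiplicity of at least $n-1$, which is excluded.
In case (a), let $\widehat{N}$ be nonsingular with last rows $N$, and take $X=(\widehat{N}\otimes I_n)(\mathcal{A}-\tau\mathcal{B})^{-1}$.
The last $d-1$ block rows of $X(\mathcal{A}-\lambda\mathcal{B})$ are $(N-(\lambda-\tau)M)\otimes I_n$.
If the scalar factor lost rank at some point, that point would be an eigenvalue of geometric multiplicity at least $n$.
\end{proof}

\section{Conclusions}

The TOAR and CORK methods save memory because the block rows of the matrix satisfy relations with scalar coefficients.
We have shown that such relations, allowed to have higher degree and to hold modulo a fixed subspace, are the only source of compact representations that are valid for all starting vectors.
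On a cyclic subspace they give the worst--case storage exactly, except for at most $d-2$ values of $k$.
Admitting forward and backward errors adds only nearby matrices, with bounds that are independent of $n$.

These results concern the existence of compact representations, and they do not provide a floating point analysis of a method based on relations of higher degree.
The exponent in Theorem \ref{thm:stable} is explicit only for $k=2$, and we do not know its best value for $k>2$.
Compactness that holds only for special starting vectors and is lost under restarts is also outside their scope.
An instance is the Kronecker sum $M\otimes I_n+I_d\otimes A$ with a starting vector $u\otimes x$, whose block span lies in $\cK_k(A;x)$.

\end{document}
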